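# The optimal exponent of deterministic trust region algorithms for convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $F(x)=f_0(x)+h(f(x))$, where $h$ is a Lipschitz convex function on a Banach space $Y$. The second derivatives of $f_0$ and $f$ are assumed bounded, and the Lagrangians convex with Lipschitz Hessians. One evaluation supplies the first derivatives and the Hessian of one Lagrangian. For every infinite-dimensional $Y$, we prove that the least error a deterministic method can guarantee after $k$ evaluations, uniformly in $h$ and in the number of variables, is $k^{-3+\alpha+o(1)}$. Here $1/\alpha\in[1,2]$ is the supremum of the smoothness power types of the equivalent norms on $Y$. This rate is attained by a trust region algorithm with a smoothing function. In particular, Lagrangian Hessians improve on the first order rate $k^{-2}$ if and only if $Y$ is superreflexive. For exact $\ell_p$ and Schatten $p$-norm penalty functions of convex programs with sufficiently many constraints, the optimal deterministic rate is $k^{-3+1/p}$ up to logarithmic factors, for all $1\le p\le\infty$.

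*Keywords:* Trust region; Nonsmooth optimization; Smoothing function; Evaluation complexity; Exact penalty function; Superreflexive space

## 1. Introduction

We study how fast the problem

$$\text{Minimize}\quad F(x)=f_0(x)+h(f(x)),\qquad x\in\mathbb R^n, \tag{1}$$

can be solved. Here $Y$ is a real Banach space, $h:Y\to\mathbb R$ is convex, and $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to Y$ are twice continuously differentiable. Since Fletcher [9], the standard step for (1) has been a solution of

$$\text{Minimize}\quad f_0'(x)d+h(f(x)+f'(x)d)+\tfrac12d^\top Bd\qquad\text{s.t.}\quad |d|\le\Delta, \tag{2}$$

where $B$ is the Hessian of a Lagrangian $f_0+\pi\circ f$. The linear part of $f$ enters (2) completely, but its curvature enters only through one matrix. The missing curvature causes the Maratos effect. Fletcher [10] counters it with a correction step. Bannert [2] instead judges the steps by a smoothing function, proves fast local convergence, and compares the costs of the two remedies.

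This raises two questions. What is the best that can be done with the information in (2) from an arbitrary starting point? And is a smoothing function the right way to do it for general $h$? We answer both for convex problems, as far as the exponent of the convergence rate is concerned.

Let $\Pi\subseteq Y^*$ be the set of slopes of the continuous affine minorants of $h$. With constants $L,R>0$ and $M\ge0$, we assume:

(A1) $h$ is Lipschitz with constant 1.

(A2) For every $\pi\in\Pi$, the function $f_0+\pi\circ f$ is convex and its Hessian is Lipschitz with constant $M$.

(A3) $|f_0''(x)[d,d]|\le L|d|^2$ and $\|f''(x)[d,d]\|\le L|d|^2$ for all $x,d$.

(A4) $F$ has a minimizer $x^*$ with $|x^*|\le R$.

In one *evaluation*, a method names a point $x$ and any pair $(\pi_0,\pi)\in\mathbb R\times Y^*$. It receives the values and first derivatives of $f_0$ and $f$ at $x$, and the Hessian of $\pi_0f_0+\pi\circ f$ at $x$. Methods are deterministic and know $n,h,L,M,R$. Their other computations are not restricted. Let $\mathcal E_k(Y)$ be the infimum of the errors $F(x)-F(x^*)$ that can be guaranteed with $k$ evaluations, for all $n$ and all problems with $L=M=R=1$.

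Our main result (Theorem 6.4) is that, for every infinite-dimensional $Y$,

$$\mathcal E_k(Y)=k^{-3+\alpha+o(1)}. \tag{3}$$

The number $\alpha\in[\frac12,1]$, defined in Section 2, measures how well the norm of $Y$ can be smoothed. The upper bound comes from a trust region algorithm with a smoothing function. The lower bound shows that no other device, correction steps included, gives a better exponent. If $Y$ is not superreflexive, then $\mathcal E_k(Y)\ge ck^{-2}$.

The same algorithm can be faster when $h$ is monotone. Consider the exact penalty function $f_0+\|f_+\|_p$ for $m$ convex inequalities, or for a convex matrix inequality of order $m$. For $m\ge16(2k+2)^7$ and all $1\le p\le\infty$, the optimal rate is $k^{-3+1/p}$ up to logarithmic factors (Theorem 5.2).

With first derivatives only, the optimal rate is $k^{-2}$ [16,17]. For smooth problems with second derivatives it is $k^{-7/2}$ [1,15]. The second order methods of Doikov and Nesterov [7] for composite problems use the Hessians of all components of $f$. For convex-concave saddle point problems and monotone variational inequalities in Euclidean spaces, the optimal second order exponent was recently found to be $5/2$ [6,13,21]. The Hilbert space case of (3) agrees with this, and we do not claim that exponent as new. Srebro, Sridharan and Tewari [20] used the martingale theory of Pisier [19] to show that mirror descent is nearly optimal for online learning in very general geometries. Relation (3) is a result of the same kind for methods that use the information in (2).

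Several ingredients are borrowed. Replacing $h$ by a smooth approximation before accelerating is due to Nesterov [18]. Our outer iteration is a form of the acceleration over balls of Carmon et al. [4], with the damping of [3]. The linearization error in the ball is matched to the smoothing parameter in [5], for maxima of smooth functions and a different cost model. The construction in Lemma 2.2 follows the idea of Pisier's renorming, the blocking in Lemma 6.3 is in the spirit of Maurey and Pisier [14], and the chain of hidden directions in Section 5 is classical [16,17].

Sections 2 and 3 describe the smoothing function and the algorithm, and Section 4 gives the rate of convergence. Lower bounds are proved in Section 5 for penalty functions and in Section 6 for arbitrary norms. Section 7 compares the rates and lists the limitations.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and $\|\cdot\|$ for the norms of $Y$ and $Y^*$. For a symmetric matrix $y$, $y_+$ is its positive part and $\|y\|_p$ is the $\ell_p$ norm of its eigenvalues. Vectors of constraint values are identified with diagonal matrices.

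## 2. The smoothing function

For $z,u\in\mathbb R^n$, we call the pair

$$q_0=f_0(u)-f_0(z)-f_0'(z)(u-z),\qquad q=f(u)-f(z)-f'(z)(u-z)$$

a *remainder*. By (A2) and (A3),

$$|q_0|,\ \|q\|\le\tfrac12L|u-z|^2,\qquad q_0+\pi(q)\ge0\quad\forall\pi\in\Pi. \tag{4}$$

Fix $\tau>0$ and an integer $N\ge2$. A convex function $g:Y\to\mathbb R$ is a *smoothing of $h$ with constant $D\ge1$* if

$$h\le g\le h+\tau D \tag{5}$$

and if, for all $y\in Y$ and all remainders with $\|q\|\le\tau$,

$$g(y+q)+2g(y-q)\le3g(y)+q_0+\tau D/N. \tag{6}$$

By (5), $g$ is continuous and the slopes of its affine minorants lie in $\Pi$. In particular, $g$ is Lipschitz with constant 1. Define the *smoothing function* and its model at $z$ by

$$\psi(u):=f_0(u)+g(f(u)),$$

$$\phi_z(u):=f_0(z)+f_0'(z)(u-z)+g\big(f(z)+f'(z)(u-z)\big).$$

In Sections 2 to 4, a *Lagrangian* is a function $\mathcal L=f_0+\pi\circ f-c$, where $\pi-c$ is an affine minorant of $g$. It is convex by (A2), and an average of Lagrangians is a Lagrangian. Its linearization at $z$ is denoted by $\mathcal L_z$.

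**Lemma 2.1.** *For all $z,u$ and every Lagrangian $\mathcal L$,*

(a) $F\le\psi\le F+\tau D$ *and* $\mathcal L_z\le\mathcal L\le\psi$,

(b) $\phi_z(u)\le\psi(u)\le\phi_z(u)+L|u-z|^2$,

(c) *if $L|u-z|^2\le2\tau$, then*

$$\psi(u)\le3\phi_z(u)-2\mathcal L(u)+4\big(\mathcal L(u)-\mathcal L_z(u)\big)+\tau D/N.$$

**Proof.** (a) is immediate. Put $y_0=f_0(z)+f_0'(z)(u-z)$ and $y=f(z)+f'(z)(u-z)$. Then

$$\psi(u)-\phi_z(u)=q_0+g(y+q)-g(y).$$

This lies between $q_0+\pi(q)$, where $\pi\in\partial g(y)$, and $|q_0|+\|q\|$. So (4) gives (b). In case (c) we have $\|q\|\le\tau$, and (6) can be written as

$$\psi(u)\le3\phi_z(u)-2\big(y_0-q_0+g(y-q)\big)+\tau D/N.$$

The affine minorant belonging to $\mathcal L$ gives $y_0-q_0+g(y-q)\ge2\mathcal L_z(u)-\mathcal L(u)$, which proves (c). □

We give two constructions of $g$, neither of which depends on $f_0$ or $f$. A *walk* of length $t$ is a sum $S=s_1e_1+\dots+s_te_t$, where the $s_i$ are independent fair signs and each $e_i$ is a vector in the unit ball of $Y$ that may depend on $s_1,\dots,s_{i-1}$. Let

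$$w_t:=\sup\{\mathbb E\|S\|:\ S\text{ is a walk of length }t\},\qquad \alpha:=\limsup_{t\to\infty}\frac{\ln w_t}{\ln t}. \tag{7}$$

The sequence $w_t$ is nondecreasing, $w_1=1$, and $\frac12\le\alpha\le1$.

By Pisier's theorems [19] (see also [20]), $1/\alpha$ is the supremum of all $p\in[1,2]$ for which $Y$ has an equivalent norm with modulus of smoothness $O(t^p)$. Moreover, $\alpha<1$ if and only if $Y$ is superreflexive, that is, has an equivalent uniformly smooth norm. We use these facts only to interpret $\alpha$.

**Lemma 2.2.** *Every $h$ satisfying* (A1) *has a smoothing with constant $D=2w_N$.*

**Proof.** Let $V_t(y):=\sup\mathbb E\,h(y+\tau S)$, where $S$ ranges over the walks of length $t$, and let $V_0:=h$. Each $V_t$ is convex, and $h\le V_t\le h+\tau w_N$ for $t\le N$.

Let $\|q\|\le\tau$. A walk may begin with the vector $q/\tau$ and continue differently after the two signs. Therefore

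$$V_t(y+q)+V_t(y-q)\le2V_{t+1}(y).$$

Hence $g:=(V_0+\dots+V_{N-1})/N$ satisfies (5) and

$$g(y+q)+g(y-q)-2g(y)\le\frac2N\big(V_N(y)-V_0(y)\big)\le\frac{\tau D}N. \tag{8}$$

If $(q_0,q)$ is a remainder and $\pi\in\partial g(y-q)$, then $g(y-q)\le g(y)-\pi(q)\le g(y)+q_0$. Adding this to (8) gives (6). □

The asymmetry of (6) permits a smaller constant in the following situation.

(B) $Y$ is the space of real symmetric, or of diagonal, $m\times m$ matrices with the norm $\|\cdot\|_p$. The function $h$ is nondecreasing in the semidefinite order. The function $f_0$ and all functions $v^\top f(\cdot)v$, $v\in\mathbb R^m$, are convex.

Examples are $h(y)=\|y_+\|_p$ and the largest eigenvalue.

**Lemma 2.3.** *Let* (B) *hold with $1\le p<\infty$, and let $D=3pN^{1/p}$. Then*

$$g(y):=\tau D+\inf_{z\in Y}\Big\{h(y-z)+(\tau D)^{1-p}\|z_+\|_p^p\Big\} \tag{9}$$

*is a smoothing of $h$ with constant $D$.*

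**Proof.** The function $g$ is convex, and $z=0$ shows that $g\le h+\tau D$. Monotonicity and (A1) give

$$h(y)-h(y-z)\le\|z_+\|_p\le\tau D+(\tau D)^{1-p}\|z_+\|_p^p,$$

so $h\le g$.

For real $a$ and $b\ge0$ we have

$$(a+b)_+^p+2(a-b)_+^p\le3a_+^p+(3pb)^p. \tag{10}$$

This is clear if $a\le2pb$. Otherwise put $s=pb/a\le\frac12$. The left-hand side is then at most $a^p(e^s+2e^{-s})\le3a^p$.

We transfer (10) to matrices by Heinävaara's theorem on tracial joint spectral measures [11]. Applied to the function $t_+^p$, it states that for symmetric $z,q$ there is a positive measure $\nu$ on $\mathbb R^2$ such that

$$\|(sz+tq)_+\|_p^p=\int(sa+tb)_+^p\,d\nu(a,b)\qquad\forall s,t\in\mathbb R.$$

By (B), every remainder has $q_0\ge0$ and $q$ positive semidefinite. The choice $(s,t)=(0,-1)$ then shows that $b\ge0$ almost everywhere. Integrating (10), we obtain

$$\|(z+q)_+\|_p^p+2\|(z-q)_+\|_p^p\le3\|z_+\|_p^p+(3p\|q\|_p)^p.$$

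Use $z\pm q$ in the infimum defining $g(y\pm q)$, and then take the infimum over $z$. This gives (6), because $(\tau D)^{1-p}(3p\tau)^p=\tau D/N$. □

## 3. The algorithm

Choose $N\ge2$ and put

$$\Delta:=RN^{-3/2},\qquad\tau:=2L\Delta^2.$$

Let $g$ be a smoothing of $h$ with constant $D$, and put

$$\kappa:=M\Delta^3,\qquad\zeta:=\tau D/N+9\kappa.$$

The main subproblems consist of minimizing $\phi_z$ plus a convex quadratic function over a ball. Thus they have the form (2), with $g$ in place of $h$. If $u$ is a solution, the optimality condition supplies a Lagrangian $\hat{\mathcal L}$ such that $\hat{\mathcal L}_z(u)=\phi_z(u)$ and $u$ remains a solution when $\phi_z$ is replaced by $\hat{\mathcal L}_z$. We call it a *Lagrangian of the subproblem*.

**Algorithm 3.1.**

step 0: *Let $x_0$ minimize $\phi_0(x)$ subject to $|x|\le R$. Let $v_0:=0$, $\sigma_0:=2N^2(L+\tau D/R^2)$, $j:=0$.*

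step 1: *If $\sigma_j\le4N^3\zeta/R^2$: Stop and return $x_j$. Otherwise let*

$$y:=x_j+\tfrac1N(v_j-x_j),\qquad U:=\{u:|u-y|\le\Delta\},\qquad\rho(u):=\tfrac12\sigma_j|u-y|^2.$$

step 2: *Minimize $\phi_y+\rho$ over $U$. Let $\mathcal L$ be a Lagrangian of this subproblem.*

step 3a: *Let $Q$ be the sum of $\rho$ and the second order Taylor polynomial of $\mathcal L$ at $y$. Let $z$ minimize $Q$ over $U$.*

3b: *Let $u$ minimize $Q+\phi_z+\rho$ over $U$. Let $\hat{\mathcal L}$ be a Lagrangian of this subproblem.*

step 4: *If $\psi(u)+\rho(u)>Q(z)+2\zeta$: Reject $u$, replace $\mathcal L$ by $\frac12(\mathcal L+\hat{\mathcal L})$, and go to step* 3a.

step 5: *Let $t_j$ be the largest number in $(0,1]$ for which $d_j:=-t_j\nabla\mathcal L(z)/\sigma_j$ satisfies $|d_j|\le\Delta$. Let*

$$v_{j+1}:=v_j+Nd_j,\qquad\sigma_{j+1}:=\sigma_j/(1+t_j/N).$$

step 6: *Let $x_{j+1}$ be whichever of $x_j$ and $u$ has the smaller value of $\psi$. Replace $j$ by $j+1$ and go to step* 1.

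Each pass through steps 3a to 4 needs at most three evaluations, and only one of them involves a Hessian.

As in [2], a first order subproblem supplies the first multiplier, and trial points are judged by the smoothing function instead of $F$. After a rejection, however, the radius stays fixed and the multiplier is corrected.

## 4. Global convergence

In this section (A1)–(A4) are assumed. We first show that rejections are few.

**Lemma 4.1.** *Each iteration has at most $1+13\ln(6N)$ rejections. When step* 5 *is reached,*

$$\psi(u)\le\mathcal L_z(y+d_j)+\tfrac12\sigma_j|d_j|^2+3\zeta. \tag{11}$$

**Proof.** By (A2), the following bounds hold on $U$:

$$|\mathcal L+\rho-Q|\le\kappa/6,\qquad|\nabla(\mathcal L+\rho-Q)|\le\tfrac12M\Delta^2. \tag{12}$$

Consider one pass through steps 3a and 3b. Let $b:=Q(z)$, and let $2\beta$ be the optimal value in step 3b. Let $\hat Q$ be formed from $\hat{\mathcal L}$ as $Q$ is formed from $\mathcal L$, and put $b^+:=\min_U\frac12(Q+\hat Q)$. Thus $b^+$ is the next value of $b$ if $u$ is rejected.

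By (12) and convexity, $\hat Q\ge\hat{\mathcal L}_z+\rho-\kappa/6$ on $U$. Since $\min_U(Q+\hat{\mathcal L}_z+\rho)=2\beta$, we have

$$b^+\ge\beta-\kappa/12. \tag{13}$$

Moreover, $|u-z|\le2\Delta$ and $\nabla Q(z)^\top(u-z)\ge0$. Therefore

$$\mathcal L(u)-\mathcal L_z(u)\le\tfrac12(u-z)^\top\nabla^2\mathcal L(y)(u-z)+2\kappa\le Q(u)-b+2\kappa.$$

Write $P:=\psi+\rho$. Lemma 2.1(c) and (12) now yield

$$\begin{aligned}P(u)&\le3\big(2\beta-Q(u)\big)-2\big(Q(u)-\kappa/6\big)+4\big(Q(u)-b+2\kappa\big)+\tau D/N\\&=6\beta-Q(u)-4b+\tfrac{25}3\kappa+\tau D/N.\end{aligned}$$

With $Q(u)\ge b$ and (13), this gives

$$P(u)-b\le6(b^+-b)+\zeta. \tag{14}$$

Let $a:=\min_UP+\kappa/6-b$, and define $a^+$ likewise from $b^+$. Both numbers are nonnegative, by (12) and Lemma 2.1(a). If $u$ is rejected, then $P(u)-b>2\zeta$, and (14) implies

$$a-a^+=b^+-b\ge\tfrac1{12}\big(P(u)-b\big)>\zeta/6.$$

In this case we also have $a\le P(u)-b+\kappa/6\le\frac{13}{12}(P(u)-b)$. So a rejection requires $a>\zeta/6$ and leads to $a^+\le\frac{12}{13}a$.

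In the first pass, $Q\ge\mathcal L_y+\rho$. Step 2 and Lemma 2.1(b) therefore give

$$b\ge\min_U(\phi_y+\rho)\ge\min_UP-L\Delta^2.$$

Thus initially $a\le L\Delta^2+\kappa/6\le N\zeta$, and the bound on the number of rejections follows.

Finally, for every $x\in U$, convexity of $\rho$, (12) and optimality of $z$ give

$$\mathcal L_z(x)+\rho(x)\ge(\mathcal L+\rho)(z)+\nabla(\mathcal L+\rho)(z)^\top(x-z)\ge b-\tfrac76\kappa\ge b-\zeta.$$

An accepted point satisfies $\psi(u)\le b+2\zeta$. Taking $x=y+d_j$ proves (11). □

**Theorem 4.2.** *Let* (A1)–(A4) *hold, and let $g$ be a smoothing with constant $D$. Algorithm* 3.1 *stops after at most $CN\ln^2N$ evaluations, where $C$ is an absolute constant. It returns a point $x$ with*

$$F(x)-F(x^*)\le\frac{32DLR^2}{N^3}+\frac{144MR^3}{N^{7/2}}. \tag{15}$$

**Proof.** Let $\theta:=1/N$, $A_j:=N^2/\sigma_j$, $E(x):=\psi(x)-F(x^*)\ge0$, and

$$\Theta_j:=(1-\theta)A_jE(x_j)+\tfrac12|v_j-x^*|^2.$$

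By Lemma 2.1,

$$\psi(x_0)\le\phi_0(x_0)+LR^2\le\phi_0(x^*)+LR^2\le F(x^*)+\tau D+LR^2.$$

The choice of $\sigma_0$ therefore gives $\Theta_0\le R^2$.

Consider step 5 of iteration $j$, and put $s:=\nabla\mathcal L(z)$. Since $\mathcal L_z$ is an affine minorant of $\psi$,

$$\mathcal L_z(y)\le(1-\theta)\psi(x_j)+\theta\psi(x^*)+\theta s^\top(v_j-x^*).$$

We have $\theta E(x^*)\le\zeta$, so (11) implies

$$E(u)\le(1-\theta)E(x_j)+\theta s^\top(v_j-x^*)+s^\top d_j+\tfrac12\sigma_j|d_j|^2+4\zeta.$$

Multiply by $t_jA_j$ and use $t_jA_js=-N^2d_j$ and $v_{j+1}=v_j+Nd_j$. The result is

$$\begin{aligned}t_jA_jE(u)+\tfrac12|v_{j+1}-x^*|^2\le{}&t_j(1-\theta)A_jE(x_j)+\tfrac12|v_j-x^*|^2\\&-\tfrac12(1-t_j)N^2|d_j|^2+4\zeta t_jA_j.\end{aligned}$$

Add $(1-t_j)(1-\theta)A_jE(x_j)$ to both sides. On the left, both $E(u)$ and $E(x_j)$ are at least $E(x_{j+1})$. Their weights sum to $(1-\theta+t_j\theta)A_j\ge(1-\theta)A_{j+1}$. On the right, $t_jA_j=N(A_{j+1}-A_j)$, and $N^2|d_j|^2=R^2/N$ whenever $t_j<1$. Summation gives

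$$\Theta_j+\frac{R^2}{2N}\sum_{i<j}(1-t_i)\le R^2+4N\zeta A_j. \tag{16}$$

Suppose that the algorithm does not stop in iteration $j$. Then $4N\zeta A_j<R^2$, so $\sum_{i<j}(1-t_i)\le4N$ by (16). Furthermore,

$$\exp\Big(\frac1{2N}\sum_{i<j}t_i\Big)\le\frac{A_j}{A_0}\le\frac{LR^2+\tau D}{2N\zeta}\le N^3,$$

because $N\zeta\ge\tau D\ge2LR^2/N^3$. Hence $j\le4N+6N\ln N$. Together with Lemma 4.1, this bounds the number of evaluations.

At termination $R^2\le4N\zeta A_j$. Then (16) gives $E(x_j)\le16N\zeta$, which implies (15). □

**Corollary 4.3.** *Under* (A1)–(A4), *the first term in* (15) *can be replaced by*

(a) $64w_NLR^2/N^3$ *for every $Y$ and $h$,*

(b) $96pLR^2/N^{3-1/p}$ *if* (B) *holds with $p<\infty$,*

(c) $261(1+\ln(mN))LR^2/N^3$ *if* (B) *holds with $p=\infty$.*

**Proof.** For (a) and (b), use Lemmas 2.2 and 2.3. In case (c), let $r:=1+\ln(mN)$. The assumptions hold for the norm $\|\cdot\|_r$ with $m^{1/r}L$ in place of $L$. Apply (b) and note that $(mN)^{1/r}\le e$. □

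## 5. Optimality for exact penalty functions

The lower bounds in this section and the next use the same construction. Fix a number $k\ge1$ of evaluations and a number $\gamma\in(0,1]$, and let

$$T:=2k+2,\qquad\mu:=\gamma/(16T^2).$$

Split $x\in\mathbb R^n$, where $n=T(k+2)$, into blocks $x^1,\dots,x^T\in\mathbb R^{k+2}$, and put $x^{T+1}:=0$. Given unit vectors $u_l\in\mathbb R^{k+2}$, let

$$\xi_l:=u_l^\top x^l,\qquad\eta_l:=\xi_l-\xi_{l+1}\qquad(l=1,\dots,T),$$

where $\xi_{T+1}=0$. Note that $\sum_l\eta_l^2\le4|x|^2$. We consider

$$f_0(x)=-\xi_1+\mu|x|^2,\qquad f(x)=\bar f(x)+\sum_{l=1}^T\eta_l^2c_l. \tag{17}$$

The function $h$, the quadratic map $\bar f$ and the vector $u_1$ are fixed in advance. The remaining data are chosen against a given method, in stages $l=1,\dots,T$.

At the beginning of stage $l\le k$, the method names the point and the multiplier of its $l$th evaluation. At the beginning of stage $k+1$, it names its output. In every stage $l$ we choose

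- a unit vector $u_{l+1}$ orthogonal to block $l+1$ of all points named so far, of which there are at most $k+1$;
- a vector $c_l\in Y$ annihilated by all functionals $\pi$ named so far, of which there are at most $k$.

The $l$th evaluation is answered from (17), with the sum restricted to its first $l$ terms. This is the correct answer for the final problem. Indeed, for $i>l$ the form $\eta_i$ vanishes at the $l$th point, so the $i$th term contributes nothing to $f$ and $f'$ there. It contributes nothing to the Hessian, because the $l$th functional annihilates $c_i$.

Let $x^\circ$ be the point with blocks $(T+1-l)u_l/(2\gamma)$. At this point all $\eta_l$ equal $1/(2\gamma)$, and $|x^\circ|^2\le T^3/(4\gamma^2)$.

**Lemma 5.1.** *Let $h$ be positively homogeneous. Suppose that, against every method, the $c_l$ can be chosen so that* (A1)–(A3) *hold with $L=24$, and*

$$F(x)\ge-\xi_1+\gamma\sum_l\eta_l^2+\tfrac12\mu|x|^2-\frac T{32\gamma}\qquad\text{for all }x, \tag{18}$$

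$$F(x)\le-\xi_1+\gamma\sum_l\eta_l^2+2\mu|x|^2\qquad\text{for }x=x^\circ. \tag{19}$$

*Then every method with $k$ evaluations has error at least $\gamma/(768T^2)$ on a rescaled problem* (17) *with the same $h$ and with $L=R=1$, $M=0$.*

**Proof.** From (19), $F(x^\circ)\le-7T/(32\gamma)$.

The output $x$ has $\xi_{k+2}=0$, so $\sum_l\eta_l^2\ge\xi_1^2/(k+1)=2\xi_1^2/T$. Now (18) gives $F(x)\ge-5T/(32\gamma)$. The error is therefore at least $T/(16\gamma)$.

Every point satisfies $\sum_l\eta_l^2\ge\xi_1^2/T$, and hence $F(x)\ge\frac12\mu|x|^2-9T/(32\gamma)$. So $F$ has a minimizer, and comparison with $x^\circ$ shows that (A4) holds with $R^2=2T^3/\gamma^2$.

The numbers $L$ and $R$ do not depend on the method. Substituting $Rx$ for $x$ and dividing $f_0$ and $f$ by $LR^2$ proves the assertion. □

**Theorem 5.2.** *Let $1\le p\le\infty$, $h(y)=\|y_+\|_p$, and $m\ge16(2k+2)^7$. Let $\mathcal E_k^{p,m}$ be defined like $\mathcal E_k(Y)$, but for the problems with this $h$ that satisfy* (B), *in either the diagonal or the symmetric case. There are absolute constants $c,C>0$ and $k_0$ such that, for $k\ge k_0$,*

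$$ck^{-3+1/p}\le\mathcal E_k^{p,m}\le Cp\,k^{-3+1/p}\ln^6k\qquad(p<\infty),$$

$$ck^{-3}\le\mathcal E_k^{\infty,m}\le Ck^{-3}\ln m\,\ln^6k.$$

**Proof.** The upper bounds follow from Corollary 4.3 with $N$ of order $k/\ln^2k$.

For the lower bounds, diagonal matrices suffice. We use $T$ groups of $b:=16T^6$ components each, and set any further components to zero. Put

$$\gamma:=T^{1/p-1},\qquad\delta:=(k+1)^{1-1/p}/b,\qquad a:=\delta T^3/(2\gamma^2).$$

Every component of $\bar f$ in group $l$ is defined to be $2\delta(|x^l|^2+|x^{l+1}|^2)-a$.

In stage $l$, the functionals named so far map the $b$ unit vectors of group $l$ to $b$ points in a space of dimension at most $k$. By Carathéodory's theorem, the mean of these points is a convex combination of at most $k+1$ of them. The coefficient vector of this combination has $p$-norm at least $(k+1)^{1/p-1}$. Dividing by that norm, we obtain an admissible vector

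$$c_l=z_l-\delta_l\mathbf 1_l.$$

Here $\mathbf 1_l$ is the indicator of group $l$, and $0<\delta_l\le\delta$. The vector $z_l\ge0$ has at most $k+1$ nonzero entries, all in group $l$, and $\|z_l\|_p=1$.

Since $\eta_l^2\le2(|x^l|^2+|x^{l+1}|^2)$, each component $f_i$ in group $l$ is a convex quadratic function with

$$z_{l,i}\eta_l^2-a\le f_i(x)\le z_{l,i}\eta_l^2+2\delta|x|^2-a. \tag{20}$$

Thus (B) and (A2) hold. Also $\delta b^{1/p}\le1$, so $\|c_l\|_p\le2$. The quadratic part of $f$ therefore has norm at most $2\sum_l\eta_l^2+4|x|^2\le12|x|^2$, which gives (A3) with $L=24$.

At $x^\circ$ we have $2\delta|x^\circ|^2\le a$, and the $\eta_l$ are equal. So (20) gives $h(f(x^\circ))\le\gamma\sum_l\eta_l^2$, and (19) follows. For arbitrary $x$, (20) and Hölder's inequality give

$$h(f(x))\ge\|(\eta_1^2,\dots,\eta_T^2)\|_p-aT(k+1)\ge\gamma\sum_l\eta_l^2-aT^2.$$

Since $\delta\le1/(\gamma b)$ and $\gamma\ge1/T$, we have $aT^2\le T/(32\gamma)$. This proves (18), and Lemma 5.1 yields $\mathcal E_k^{p,m}\ge T^{1/p-3}/768$. □

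## 6. Optimality for an arbitrary norm

A general space has no coordinates in which the vectors $c_l$ could be hidden. We use trees instead.

Consider the rooted tree of depth $T$ in which every inner node has $b$ children. For a node $\nu$ and a leaf $\lambda$, let $[\nu\preceq\lambda]$ be 1 if $\nu$ lies on the path from the root to $\lambda$, including $\lambda$, and 0 otherwise. We say that $Y$ *contains $(T,\gamma)$-trees* if, for every $b\ge2$ and every $\delta>0$, there are vectors $e_\nu\in Y$ for the nodes other than the root and functionals $\pi_\lambda\in Y^*$ for the leaves such that

$$\|e_\nu\|\le1,\qquad\|\pi_\lambda\|\le1,\qquad\big|\pi_\lambda(e_\nu)-\gamma[\nu\preceq\lambda]\big|\le\delta. \tag{21}$$

**Lemma 6.1.** *Let $T=2k+2$ and $0<\gamma\le1$. If $Y$ contains $(T,\gamma)$-trees, then $\mathcal E_k(Y)\ge\gamma/(768T^2)$. This bound already holds for one polyhedral function $h$ and quadratic $f_0,f$.*

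**Proof.** Let $\delta:=\mu/32$ and $s:=\lceil2/\delta\rceil$. Take a system (21) with $b\ge s(1+8/\delta)^k$. We use (17) with

$$h(y):=\max_\lambda\pi_\lambda(y),\qquad\bar f:=0.$$

Then (A1) holds, and $\Pi$ is the convex hull of the $\pi_\lambda$. Together with the $c_l$, we choose a path $\nu_1,\dots,\nu_T$ descending from the root $\nu_0$.

In stage $l$, let $e_1,\dots,e_b$ be the vectors at the children of $\nu_{l-1}$. Let $W$ consist of all $a\in\mathbb R^b$ for which $\sum_ia_ie_i$ is annihilated by the functionals named so far. Give $\mathbb R^b$ the norm

$$\max\{\|a\|_1/2,\ \|a\|_\infty/\delta\}.$$

The quotient $\mathbb R^b/W$ has dimension at most $k$. The images of the unit vectors lie in its ball of radius $1/\delta$, which can be covered by at most $(1+8/\delta)^k$ balls of radius $\frac14$. Hence there are $s$ unit vectors whose images have mutual distances at most $\frac12$. The mean of these unit vectors has norm $\frac12$, so each of their images has norm at most 1.

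Consequently there are an index $j$ and a vector $a$ with $\|a\|_1\le2$ and $\|a\|_\infty\le\delta$ such that

$$c_l:=e_j-\sum_ia_ie_i$$

is annihilated by the functionals named so far. Let $\nu_l$ be the $j$th child of $\nu_{l-1}$.

Since $\|c_l\|\le3$, (A3) holds with $L=24$. The path to a leaf $\lambda$ contains at most one child of $\nu_{l-1}$, so (21) gives $|\pi_\lambda(c_l)-\gamma[\nu_l\preceq\lambda]|\le4\delta$. Therefore

$$\Big|\pi_\lambda(f(x))-\gamma\sum_l[\nu_l\preceq\lambda]\,\eta_l^2\Big|\le16\delta|x|^2=\tfrac12\mu|x|^2.$$

Thus the quadratic part of every $f_0+\pi_\lambda\circ f$ is nonnegative, which proves (A2). The sum over $l$ is largest for $\lambda=\nu_T$, so

$$\Big|h(f(x))-\gamma\sum_l\eta_l^2\Big|\le\tfrac12\mu|x|^2.$$

This gives (18) and (19), and Lemma 5.1 applies. □

Two classical theorems supply trees in the extreme cases.

**Lemma 6.2.** *Let $T\ge1$.*

(a) *Every infinite-dimensional $Y$ contains $(T,\frac12T^{-1/2})$-trees.*

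(b) *If $Y$ is not superreflexive, it contains $(T,\frac14)$-trees.*

**Proof.** (a) By Dvoretzky's theorem [8], $Y$ has subspaces of every finite dimension that carry an inner product with $\|y\|\le\langle y,y\rangle^{1/2}\le2\|y\|$. Take the $e_\nu$ orthonormal in such a subspace. Let $\pi_\lambda$ be a norm preserving extension of $\frac12T^{-1/2}\sum_{\nu\preceq\lambda}\langle e_\nu,\cdot\rangle$.

(b) By James's characterization of superreflexivity [12], for every $r$ there are $y_1,\dots,y_r$ and $\pi_1,\dots,\pi_r$ in the unit balls of $Y$ and $Y^*$ with $\pi_i(y_j)=\frac12$ for $i\le j$ and $\pi_i(y_j)=0$ for $i>j$. Take $r=b^T$, put $y_0:=0$, and number the leaves lexicographically. The leaves $\lambda$ with $\nu\preceq\lambda$ form an interval $\{i+1,\dots,j\}$. Define $e_\nu:=\frac12(y_j-y_i)$. □

The next lemma covers all intermediate cases. It turns the walks in (7), which limit the smoothing, into trees, which limit every method.

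**Lemma 6.3.** *Let $\alpha>\frac12$ and $\epsilon>0$. Then $Y$ contains $(T,T^{\alpha-1-\epsilon})$-trees for all sufficiently large $T$.*

**Proof.** Choose $\beta\in(\frac12,\alpha)$ with $(1+\epsilon)\beta>\alpha$. Put

$$J:=\lceil T^{1+\epsilon}\rceil,\qquad\Lambda:=3\lceil\log_2J\rceil,\qquad K:=\frac{J^\beta}{8\Lambda(1+\ln J)}.$$

For all sufficiently large $T$,

$$2\Lambda+12\le\tfrac14J^\beta,\qquad K>4w_T,\qquad K/J\ge T^{\alpha-1-\epsilon}. \tag{22}$$

Fix such a $T$. Let $b\ge2$ and $\delta>0$ be given. We may assume that $\delta\le K/(4J)$.

*Blocks.* Since $w_t$ is nondecreasing and $\beta<\alpha$, the sequence $w_{J^i}/J^{i\beta}$ is unbounded. So infinitely many of its terms are at least 1 and at least as large as their predecessor. Hence there are arbitrarily large integers $H$ with

$$r:=J^{-\beta}w_{JH}\ge\max\{w_H,H^\beta\}.$$

Take a walk of length $JH$ with expected norm at least $\frac12w_{JH}$, and cut it into $J$ blocks of length $H$. Let $\omega_l\in\{\pm1\}^H$ be the signs of block $l$, and let $X_l=X_l(\omega_1,\dots,\omega_l)$ be the sum over that block, divided by $r$. Then

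$$\mathbb E\|X_1+\dots+X_J\|\ge\tfrac12J^\beta.$$

Martingale differences are orthogonal. Thus every fixed $\pi$ in the unit ball of $Y^*$ satisfies

$$\mathbb E\big(\pi(X_l)^2\mid\omega_1,\dots,\omega_{l-1}\big)\le H/r^2\le H^{1-2\beta}. \tag{23}$$

*Truncation.* Within a block, mark successively the first times at which the walk has moved by at least $2r$ from the previous mark, beginning at the start of the block. Apply Markov's inequality to the walk stopped at the next mark. Since $w_H\le r$, each further mark occurs with conditional probability at most $\frac12$. The displacement between consecutive marks is at most $2r+1\le3r$. Therefore

$$\mathbb P(\|X_l\|\ge3i)\le2^{-i}\qquad(i=1,2,\dots),$$

and by (22),

$$\sum_l\mathbb E\big(\|X_l\|;\ \|X_l\|\ge\Lambda\big)\le J\sum_{i\ge\Lambda/3}3(i+1)2^{-i}\le2\Lambda+12\le\tfrac14J^\beta.$$

Let $Z_l:=X_l/\Lambda$ if $\|X_l\|<\Lambda$, and $Z_l:=0$ otherwise. Then $\|Z_l\|\le1$, and (23) also holds for $Z_l$.

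For each $\omega=(\omega_1,\dots,\omega_J)$, choose $\pi_\omega$ in the unit ball of $Y^*$ with $\pi_\omega(\sum_lX_l)=\|\sum_lX_l\|$. The random variable $\sum_l\pi_\omega(Z_l)$ is at most $J$ and has mean at least $J^\beta/(4\Lambda)$. Hence it is at least

$$J^\beta/(8\Lambda)=K(1+\ln J)$$

with probability at least $J^{\beta-1}/(8\Lambda)$.

*Selection of levels.* For every such $\omega$, there is a $t\le J$ for which the $t$th largest of the numbers $\pi_\omega(Z_l)$ is at least $K/t$. Otherwise their sum would be less than $K(1+\ln J)$. Classify these $\omega$ by the corresponding set $I$ of $t$ indices, and by the values $\pi_\omega(Z_l)$ to within $\delta$. The number of classes is bounded in terms of $J$ and $\delta$.

We obtain an event $A$, a set $I$ of $t$ indices, and numbers $a_l\ge K/t$ such that

$$a_l\le\pi_\omega(Z_l)\le a_l+\delta\qquad(\omega\in A,\ l\in I). \tag{24}$$

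Moreover, $\mathbb P(A)\ge p_0$, where $p_0>0$ does not depend on $H$.

*Sampling a tree.* Form a tree of depth $J$ in which a node at level $l-1$ has $b$ children if $l\in I$, and one child otherwise. Label each child with a value of $\omega_l$, drawn independently from the law of $\omega_l$ conditional on $A$ and on the labels of its ancestors. The labels along any path then have the law $\mathbb P(\cdot\mid A)$. A node $\nu$ at level $l$ determines a value $Z_\nu$ of $Z_l$. A leaf $\lambda$ determines a point $\omega\in A$, and thus a functional $\pi_\lambda$.

Let $\nu$ be a node at level $l$ that is not on the path to $\lambda$. Condition on the labels of all nodes other than $\nu$ and its descendants. This fixes $\pi_\lambda$ and the labels $\omega_1,\dots,\omega_{l-1}$ of the ancestors of $\nu$. The label of $\nu$ then has density at most $1/\mathbb P(A\mid\omega_1,\dots,\omega_{l-1})$ with respect to the uniform law. Under $\mathbb P(\cdot\mid A)$, this bound has mean at most $1/\mathbb P(A)$. Therefore (23) gives

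$$\mathbb E\,\pi_\lambda(Z_\nu)^2\le H^{1-2\beta}/p_0.$$

There are at most $Jb^{2J}$ such pairs $(\nu,\lambda)$, and $\beta>\frac12$. For sufficiently large $H$, some labelling therefore has $|\pi_\lambda(Z_\nu)|\le\delta$ for all of them.

Fix that labelling and retain only the levels in $I$. For a node at level $l\in I$, put $e_\nu:=KZ_\nu/(ta_l)$. By (24), this is a system (21) of depth $t$ with $\gamma=K/t$.

*Depth.* It remains to show that $t>T$. Define a walk of length $t$ as follows. At the current node, take two children $\nu^+$ and $\nu^-$, use the vector $\frac12(e_{\nu^+}-e_{\nu^-})$, and move to the child indicated by the sign. At the leaf $\lambda$ that is reached, the sum $S$ satisfies

$$\pi_\lambda(S)\ge\tfrac12K-t\delta\ge\tfrac14K.$$

Hence $w_t\ge K/4>w_T$, and so $t>T$.

Keep the first $T$ levels, and assign to each new leaf the functional of one of its descendants. Since $K/t\ge T^{\alpha-1-\epsilon}$ by (22), multiplying all $e_\nu$ by a common factor not exceeding 1 gives the required system. □

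We can now combine the upper and lower bounds.

**Theorem 6.4.** *Let $Y$ be an infinite-dimensional real Banach space, and let $\alpha$ be defined by* (7). *For deterministic methods and the problems satisfying* (A1)–(A4),

$$\lim_{k\to\infty}\frac{\ln\mathcal E_k(Y)}{\ln k}=\alpha-3.$$

*This exponent is attained by Algorithm* 3.1 *with the smoothing of Lemma* 2.2. *If $Y$ is superreflexive, the exponent is less than $-2$. If it is not, then*

$$\mathcal E_k(Y)\ge\frac1{12288(k+1)^2}\qquad\forall k\ge1.$$

*The lower bounds remain valid if $h$ is required to be polyhedral and $f_0,f$ to be quadratic.*

**Proof.** Corollary 4.3(a), with $N$ of order $k/\ln^2k$, gives $\mathcal E_k(Y)\le k^{\alpha-3+o(1)}$.

If $\alpha=\frac12$, Lemmas 6.1 and 6.2(a) give $\mathcal E_k(Y)\ge(2k+2)^{-5/2}/1536$. If $\alpha>\frac12$, Lemmas 6.1 and 6.3 give

$$\mathcal E_k(Y)\ge(2k+2)^{\alpha-3-\epsilon}/768$$

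for every $\epsilon>0$ and all sufficiently large $k$. This proves the limit relation.

A superreflexive space has $\alpha<1$. For all other spaces, the stated bound follows from Lemmas 6.1 and 6.2(b). □

## 7. Discussion

Table 1 lists some special cases. It uses the known smoothness power type $\min\{p,2\}$ of $L^p$. The constant $L$ is measured in the norm of the respective row, so the table compares problem classes and does not rank penalty functions for one given program.

**Table 1.** Optimal deterministic rate after $k$ evaluations, up to factors $k^{o(1)}$

| Function $h$ | Space $Y$ | Rate |
|---|---|---|
| worst Lipschitz convex $h$ | $\ell_1$, $\ell_\infty$, $L^1[0,1]$, $C[0,1]$ | $k^{-2}$ |
| worst Lipschitz convex $h$ | $L^p[0,1]$, $1<p\le2$ | $k^{-3+1/p}$ |
| worst Lipschitz convex $h$ | $L^p[0,1]$, $2\le p<\infty$ | $k^{-5/2}$ |
| $p$-norm penalty under (B), $1\le p<\infty$ | vectors or matrices, $m$ large | $k^{-3+1/p}$ |
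| $\infty$-norm penalty under (B) | vectors or matrices, $m$ large | $k^{-3}$, up to a factor $\ln m$ |

Theorem 6.4 can also be read as a converse to the smoothing approach. Suppose that some deterministic method achieves the rate $O(k^{-3+\beta})$ on an infinite-dimensional space $Y$, by whatever means. Then $\alpha\le\beta$, so every $h$ satisfying (A1) has smoothings with constant $N^{\beta+o(1)}$. Algorithm 3.1 then achieves the same exponent. For the $\ell_1$ penalty function with many constraints, Theorem 5.2 shows that no use of Lagrangian Hessians improves the worst-case order of first order methods.

The results count evaluations only, and the subproblems are assumed to be solved exactly. The smoothing of Lemma 2.2 is not meant for computation. However, suppose that the norm satisfies

$$\|z+q\|^p+\|z-q\|^p\le2\|z\|^p+C^p\|q\|^p.$$

Then formula (9), with $\|z\|$ in place of $\|z_+\|_p$ and with $D=CN^{1/p}$, gives an explicit smoothing. In a Hilbert space it is a shifted Moreau envelope. The algorithm needs the bounds $L,M,R$, and we have not tested it numerically.

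The lower bounds concern deterministic methods and use $n=O(k^2)$ variables. Those of Section 6 use finite-dimensional subspaces of $Y$ whose dimension may be very large. We have not determined the exact logarithmic factors, the factor $k^{o(1)}$ in (3), or the optimal exponent for randomized methods.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming* 178 (2019) 327–360.

[2] T. Bannert, "A trust region algorithm for nonsmooth optimization," *Mathematical Programming* 67 (1994) 247–264.

[3] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," *Advances in Neural Information Processing Systems* 35 (2022).

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," *Advances in Neural Information Processing Systems* 33 (2020).

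[5] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886 (2023).

[6] L. Chen, X. Zhang, C. Liu, J. Li, L. Luo and J. Zhang, "Solving convex-concave problems with $\tilde{\mathcal O}(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity," arXiv:2604.19462 (2026).

[7] N. Doikov and Yu. Nesterov, "High-order optimization methods for fully composite problems," *SIAM Journal on Optimization* 32 (2022) 2402–2427.

[8] A. Dvoretzky, "Some results on convex bodies and Banach spaces," in: *Proceedings of the International Symposium on Linear Spaces* (Jerusalem, 1961) pp. 123–160.

[9] R. Fletcher, "A model algorithm for composite nondifferentiable optimization problems," *Mathematical Programming Study* 17 (1982) 67–76.

[10] R. Fletcher, "Second order corrections for non-differentiable optimization," in: G.A. Watson, ed., *Numerical Analysis Proceedings* (Springer, Berlin, 1982) pp. 85–114.

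[11] O. Heinävaara, "Tracial joint spectral measures," *Inventiones Mathematicae* 239 (2025).

[12] R.C. James, "Some self-dual properties of normed linear spaces," in: *Symposium on Infinite-Dimensional Topology*, Annals of Mathematics Studies 69 (Princeton University Press, 1972) pp. 159–175.

[13] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li and Z. Lin, "Near-optimal higher-order oracle complexity for convex–concave minimax optimization," arXiv:2609.28246 (2026).

[14] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Mathematica* 58 (1976) 45–90.

[15] R.D.C. Monteiro and B.F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization* 23 (2013) 1092–1125.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

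[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[18] Yu. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming* 103 (2005) 127–152.

[19] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics* 20 (1975) 326–350.

[20] N. Srebro, K. Sridharan and A. Tewari, "On the universality of online mirror descent," *Advances in Neural Information Processing Systems* 24 (2011).

[21] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang, "Optimal high-order methods for solving monotone variational inequalities," arXiv:2609.23557 (2026).
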